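# Hierarchical Clustering Can Be Consistent in the Sense of Both Kleinberg and Hartigan

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering method can be justified by axioms, or by its convergence to the cluster tree of a density. These two standards have so far led to different algorithms. Axioms tend to select single linkage, which is statistically inconsistent in dimension two and higher, whereas density-based methods such as HDBSCAN violate Kleinberg's consistency axiom. We show that the two standards are compatible. We construct a polynomial-time hierarchical method that is scale invariant, rich, consistent, and permutation invariant on all inputs, and that is Hartigan consistent for every uniformly continuous density in every dimension. We then determine the statistical price of the axioms. Consider two clusters in $\mathbb R^m$, $m\ge2$, that are unions of balls of probability at least $\mu$ and are divided by a valley of relative depth $\varepsilon$. For small $\mu$, the optimal sample size for separating them under the axioms is $\Theta(\varepsilon^{-(m+2)}\mu^{-1}\log(1/\mu))$, whereas $O(\varepsilon^{-2}\mu^{-1}\log(1/\mu))$ points suffice without the axioms. The lower bound holds even for methods that know the density.

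## 1 Introduction

The theory of clustering uses the word *consistency* in two senses. For Kleinberg (2002), a method is consistent if its clusters survive when they are made tighter and moved farther from the other points. For Hartigan (1981), a method is consistent if, on large samples, it separates the connected components of the level sets of the density. The first notion constrains the method on every input. The second asks it to find the right answer on random inputs.

Each notion is well understood on its own. Kleinberg proved that his axiom contradicts scale invariance and richness for flat clustering, and Kuroda et al. (2026) proved that the three are compatible for hierarchies. They call a hierarchical method *admissible* if it satisfies these axioms and is permutation invariant. The standard example is single linkage, which Hartigan showed to be inconsistent in dimension two and higher. Statistically consistent estimators, such as robust single linkage (Chaudhuri and Dasgupta, 2010), repair it by discarding points with few neighbors. Example 1 below shows that this repair breaks Kleinberg's axiom. To our knowledge, no method has been shown to meet both standards, which leaves the following question open:

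> *Can an admissible method recover the cluster tree of a density, and if so, how many samples does it need?*

The difficulty lies at the boundary of a cluster. Under Kleinberg's axiom, a cluster must survive when all other points are moved away, so a point on its boundary can rely on only half of a neighborhood. A point in a shallow valley has almost a full neighborhood. Thus, a threshold on neighbor counts that keeps the first point also keeps the second.

Our first main result answers the question positively. We test cuts instead of points. Across a smooth cut through a valley, every point sees at most about half of a low-density neighborhood. Across any cut through a cluster, some point sees about half of a high-density neighborhood. A tractable version of this test yields an admissible method, which we call *cohesion linkage*. It is Hartigan consistent, and it does not need to know the dimension.

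Our second main result shows that cohesion linkage has the optimal sample complexity among admissible methods, up to a factor depending only on the dimension $m$. For a valley of relative depth $\varepsilon$, the axioms raise the dependence on $\varepsilon$ from $\varepsilon^{-2}$ to $\varepsilon^{-(m+2)}$. The lower bound uses a single density that the method may know. On a sample that is too small, any cluster that achieves the separation can be strengthened into an input on which symmetry forces two clusters to cross.

### 1.1 Definitions and Notation

Let $\mathcal X$ be a set of $n\ge2$ items. A *dissimilarity* $d$ is a symmetric function on $\mathcal X\times\mathcal X$ that vanishes on the diagonal and is positive elsewhere. For $C\subseteq\mathcal X$, let
$$\operatorname{diam}_d(C)=\max_{x,y\in C}d(x,y),\qquad \operatorname{gap}_d(C)=\min_{x\in C,\ y\notin C}d(x,y),$$
with $\operatorname{gap}_d(\mathcal X)=\infty$. The graph $G_r(d)$ joins distinct items $x,y$ whenever $d(x,y)\le r$.

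Two sets *cross* if they intersect and neither contains the other. A *hierarchy* is a family of nonempty subsets of $\mathcal X$, called clusters, that includes $\mathcal X$ and all singletons and has no crossing pair. A *method* $T$ maps each dissimilarity to a hierarchy.

In the statistical setting, $\mathcal X$ consists of $n$ independent points from a distribution $P$ with density $f$ on $\mathbb R^m$, and $d$ is the Euclidean distance. We write $N(F)$ for the number of sample points in $F$, $B(z,r)$ for a closed ball, and $\omega_m$ for the volume of the unit ball. Unless stated otherwise, constants depend only on $m$.

### 1.2 Structure of the Paper

Section 2 recalls the two notions of consistency and states the main results. Section 3 constructs cohesion linkage, and Section 4 establishes its optimality. Section 5 reviews related work and Section 6 concludes. The probabilistic proofs are in the Appendix.

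## 2 Two Notions of Consistency

### 2.1 Kleinberg's Axioms for Hierarchies

Let $\mathcal P$ be a partition of $\mathcal X$. A dissimilarity $d'$ is a *$\mathcal P$-strengthening* of $d$ if $d'\le d$ on pairs inside a block and $d'\ge d$ on all other pairs.

**Definition 1** (Kuroda et al., 2026). A method $T$ is *admissible* if it is

1. **scale invariant:** $T(\beta d)=T(d)$ for all $\beta>0$;
2. **partition rich:** every partition of $\mathcal X$ is contained in $T(d)$ for some $d$;
3. **partition consistent:** if a partition $\mathcal P$ is contained in $T(d)$, then it is contained in $T(d')$ for every $\mathcal P$-strengthening $d'$ of $d$;
4. **permutation invariant:** relabeling the items relabels the output in the same way.

**Example 1.** Consider the hierarchy underlying HDBSCAN (Campello et al., 2013). At scale $r$, it keeps the points with at least two neighbors in $G_r(d)$ and reports the connected components of the graph they induce. On four points, let $d(a,b)=d(a,y)=d(b,z)=1$, and let the other distances be $2$. Then $\{a,b\}$ is a cluster. Raising $d(a,y)$ and $d(b,z)$ to $2$ strengthens the partition $\{\{a,b\},\{y\},\{z\}\}$, but destroys this cluster.

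### 2.2 Hartigan Consistency and Sample Complexity

A hierarchy on the sample *separates* two sets $A,A'\subseteq\mathbb R^m$ if it has two disjoint clusters, one containing $A\cap\mathcal X$ and the other containing $A'\cap\mathcal X$.

**Definition 2** (Hartigan, 1981). A sequence of methods, one for each $n$, is *Hartigan consistent* for $f$ if, for every $\lambda>0$, it separates any two distinct connected components of $\{f\ge\lambda\}$ with probability tending to one.

For finite samples, we quantify the thickness of the clusters and the depth of the valley, following Chaudhuri and Dasgupta (2010).

**Definition 3.** A set is *$\sigma$-thick* if it equals $\bigcup_{z\in Z}B(z,\sigma)$ for a nonempty connected set $Z$. Two $\sigma$-thick sets $A,A'$ form a *$(\lambda,\sigma,\varepsilon)$-pair* for $f$ if $f\ge\lambda$ on $A\cup A'$ and there is a set $S$ such that

- every path from $A$ to $A'$ meets $S$;
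- $f\le(1-\varepsilon)\lambda$ on $B(s,\sigma)$ for every $s\in S$.

Throughout, we write $\mu=\lambda\omega_m\sigma^m$.

As in Hartigan's definition, we require a cluster to contain all sample points of $A$. Chaudhuri and Dasgupta require only those of the inner set $Z$.

Let $n_{\mathrm{adm}}(\lambda,\sigma,\varepsilon)$ be the least $n_0$ with the following property. For every $n\ge n_0$, there is an admissible method that, for every density and each of its $(\lambda,\sigma,\varepsilon)$-pairs, separates the pair with probability at least $1/2$. Define $n_{\mathrm{all}}(\lambda,\sigma,\varepsilon)$ in the same way, with arbitrary methods.

### 2.3 Main Results

**Theorem 1 (Achievability).** *For every $k\ge1$, there is an admissible method $T_k$ that is computable in time polynomial in $n$. If $k_n/\log n\to\infty$ and $k_n/n\to0$, then $T_{k_n}$ is Hartigan consistent for every uniformly continuous density on $\mathbb R^m$ and every $m\ge1$.*

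**Theorem 2 (Price of admissibility).** *For every $m\ge2$, there are constants $c,C,\varepsilon_0>0$ such that the following holds. If $\varepsilon\le\varepsilon_0$ and $\mu$ is sufficiently small in terms of $m$ and $\varepsilon$, then*
$$c\,\frac{\log(1/\mu)}{\mu\,\varepsilon^{m+2}}\ \le\ n_{\mathrm{adm}}(\lambda,\sigma,\varepsilon)\ \le\ C\,\frac{\log(1/\mu)}{\mu\,\varepsilon^{m+2}},\qquad\text{whereas}\qquad n_{\mathrm{all}}(\lambda,\sigma,\varepsilon)\ \le\ C\,\frac{\log(1/\mu)}{\mu\,\varepsilon^{2}}.$$

We prove Theorem 1 in Section 3 and Theorem 2 in Section 4.

## 3 Explicit Construction of an Admissible Estimator

We first define a notion of connectivity that depends only on the edges crossing a partition. We then apply it to the graphs $G_r(d)$ at all scales.

### 3.1 Loose Partitions and Cohesive Sets

Fix an integer $k\ge1$ and a graph $G$ on $\mathcal X$. Let $Q$ be a partition of a set $K\subseteq\mathcal X$. For $u\in K$, let $Q(u)$ be the part containing $u$, and let
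$$\Gamma_Q(u)=Q(u)\cup\{w\in K: w\text{ is adjacent to }u\}.$$

**Definition 4.** The partition $Q$ is *loose* in $G$ if, for all $u,v$ in different parts,
$$|\Gamma_Q(u)\cap Q(v)|<k\qquad\text{and}\qquad|\Gamma_Q(u)\cap\Gamma_Q(v)|<2k.$$
A nonempty set $K$ is *cohesive* in $G$ if its only loose partition is $\{K\}$.

A partition into two parts is loose exactly when every point has fewer than $k$ neighbors in the other part. Deciding whether such a bipartition exists is NP-hard already for $k=2$ (Chvátal, 1984). Allowing more than two parts makes the notion tractable.

**Lemma 3.**

1. *Let $Q$ be a loose partition of $K$ in $G$, and let $K'\subseteq K$. Let $G'$ be a graph such that every edge of $G'[K']$ between different parts of $Q$ is an edge of $G$. Then the restriction of $Q$ to $K'$ is loose in $G'$.*
2. *A cohesive set is connected, remains cohesive when edges are added, and lies within one part of every loose partition of any superset.*
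3. *The union of two intersecting cohesive sets is cohesive. Hence the maximal cohesive sets partition $\mathcal X$.*
4. *The maximal cohesive sets can be computed in polynomial time.*

*Proof.* In (1), the sets $Q(u)$ and $\Gamma_Q(u)$ can only shrink. In (2), the partition into connected components is loose, and the other two claims follow from (1). In (3), a loose partition of the union keeps each of the two sets within one part, so it has only one part.

For (4), start from the partition of a set $K$ into singletons. While some pair $u,v$ violates Definition 4, merge their parts. We claim that the current partition always refines every loose partition $Q$ of $K$. Indeed, while this holds, the counts in Definition 4 are at most the corresponding counts for $Q$. A violating pair therefore lies in a single part of $Q$, and merging preserves the claim.

The process ends with a loose partition. If it has one part, then $K$ is cohesive by the claim. Otherwise, every cohesive subset of $K$ lies within one part, and we recurse on each part. Starting from $K=\mathcal X$, this makes fewer than $2n$ calls. ∎

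### 3.2 Cohesion Linkage

For large $k$, cohesive sets cannot represent small clusters. To obtain richness, we add the globally separated clusters of Kuroda et al. (2026), with a small margin. A gap condition prevents the two kinds of clusters from crossing.

**Definition 5 (Cohesion linkage).** Let $\eta=n^{-3}$. The family $T_k(d)$ consists of $\mathcal X$, the singletons, and the following sets:

- **(a)** every set $C$ that, for some $r>0$, is a maximal cohesive set of $G_r(d)$ and satisfies $\operatorname{gap}_d(C)>\eta r$;
- **(b)** every nonempty set $D$ with $\operatorname{diam}_d(D)<\eta\operatorname{gap}_d(D)$.

In case (a), we call $r$ a *radius* of $C$.

**Proposition 4.** *The map $T_k$ is an admissible method and is computable in polynomial time.*

*Proof.* *The output is a hierarchy.* If two clusters of type (a) with radii $r\le r'$ intersect, then the first is contained in the second, by Lemma 3. If two clusters $D,D'$ of type (b) crossed, we would have
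$$\operatorname{gap}(D)\le\operatorname{diam}(D')<\operatorname{gap}(D')\le\operatorname{diam}(D)<\operatorname{gap}(D).$$
Finally, suppose that $C$ of type (a) and radius $r$ crosses $D$ of type (b). Since $C$ is connected in $G_r(d)$, we have $\operatorname{gap}(D)\le r$. This gives the contradiction
$$\eta r<\operatorname{gap}(C)\le\operatorname{diam}(D)<\eta\operatorname{gap}(D)\le\eta r.$$

*Invariance and richness.* Both invariances are immediate from the definition. To realize a partition, set $d=\eta/2$ within blocks and $d=1$ between blocks. Every block is then of type (b).

*Consistency.* Let $\mathcal P\subseteq T_k(d)$ be a partition other than $\{\mathcal X\}$, and let $d'$ be a $\mathcal P$-strengthening of $d$. Assign one type to each non-singleton block, and one radius to each block of type (a). Singletons and blocks of type (b) clearly belong to $T_k(d')$.

Fix a block $C$ of type (a), with radius $r$. It is cohesive in $G_r(d')$, and $\operatorname{gap}_{d'}(C)>\eta r$. Let $K$ be the maximal cohesive set of $G_r(d')$ that contains $C$. It remains to show that $K=C$.

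First, every edge of $G_r(d')[K]$ that is not inside a block of type (a) is an edge of $G_r(d)$. For an edge between two blocks, this holds because $d\le d'$ on that pair. Suppose instead that the edge is inside a block $D$ of type (b). Since $K$ is connected and meets both $D$ and $C$, we have $\operatorname{gap}_d(D)\le\operatorname{gap}_{d'}(D)\le r$. Hence $\operatorname{diam}_d(D)<r$, as required.

Let $U$ be the union of $K$ and all blocks of type (a) that meet $K$. Among these blocks, let $C^*$ have the largest radius $R$, so that $R\ge r$. We claim that $U$ is cohesive in $G_R(d)$.

Let $Q$ be a loose partition of $U$ in $G_R(d)$. Each block of type (a) that meets $K$ is cohesive in this graph, so it lies within one part of $Q$. By the observation above, every edge of $G_r(d')[K]$ between different parts of $Q$ is then an edge of $G_R(d)$. By Lemma 3(1), the restriction of $Q$ to $K$ is loose in $G_r(d')$. Thus $K$ lies within one part, and so does $U$. This proves the claim.

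Since $C^*\subseteq U$ is a maximal cohesive set of $G_R(d)$, we get $U=C^*$. The blocks are disjoint and $C\subseteq U$, so $C=C^*$. Therefore $K=C$.

*Computation.* For type (a), lowering $r$ to the largest value of $d$ not exceeding it preserves both the graph and the gap condition. It thus suffices to apply Lemma 3(4) at $O(n^2)$ radii. A non-singleton cluster $D$ of type (b) is a connected component of $G_{\operatorname{diam}(D)}(d)$, so it is found at one of the same radii. ∎

On metric inputs, the gap condition discards almost no scales.

**Lemma 5.** *Let $d$ be a metric and $r_0>0$. There is $r\in[r_0,(1+1/n)r_0]$ such that every maximal cohesive set of $G_r(d)$ belongs to $T_k(d)$.*

*Proof.* Among the radii $r=(1+\eta)^jr_0$ with $0\le j\le\binom n2$, there is one for which $(r,(1+\eta)r]$ contains no value of $d$. It satisfies $r\le e^{1/(2n)}r_0\le(1+1/n)r_0$.

Let $C$ be a non-singleton maximal cohesive set of $G_r(d)$. Suppose that $d(x,y)\le\eta r$ for some $x\in C$ and $y\notin C$. The partition $\{\{x\},C\setminus\{x\}\}$ is not loose, so $x$ has at least $k$ neighbors in $C$. They are within $(1+\eta)r$ of $y$, and hence within $r$ of $y$. Then $C\cup\{y\}$ is cohesive, contradicting maximality. ∎

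### 3.3 Recovery of the Cluster Tree

The following finite-sample guarantee is proved in Appendix A. It assumes neither smoothness nor boundedness of the density.

**Proposition 6.** *For every $m\ge1$, there is a constant $C_0$ such that the following holds. Let $\varepsilon,\delta\in(0,1/2]$, and let $A,A'$ be a $(\lambda,\sigma,\varepsilon)$-pair for $f$. If*
$$k\ \ge\ C_0\left(\frac{\log(n/\delta)}{\varepsilon^2}+\frac{\log(1/(\varepsilon\delta))}{\varepsilon^m}\right)\qquad\text{and}\qquad n\ \ge\ \frac{4k}{\mu}\left(\frac{32m}{\varepsilon}\right)^m,$$
*then $T_k$ separates $A$ and $A'$ with probability at least $1-\delta$.*

*Proof of Theorem 1.* By Proposition 4, only Hartigan consistency remains. Let $A_0,A_0'$ be distinct components of $K=\{f\ge\lambda_0\}$, where $\lambda_0>0$. A uniformly continuous density vanishes at infinity, so $K$ is compact. Distinct components of a compact set are separated by a clopen partition. Thus $K=K_1\cup K_2$, where $K_1\supseteq A_0$ and $K_2\supseteq A_0'$ are compact and at some distance $4h>0$.

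Let $S=\{z:\operatorname{dist}(z,K_1)=2h\}$. The closed $h$-neighborhood of $S$ is compact and disjoint from $K$, so $f\le\lambda_1$ on it for some $\lambda_1<\lambda_0$. Choose $\lambda\in(\lambda_1,\lambda_0)$, and choose $\sigma\le h$ such that $f\ge\lambda$ within distance $\sigma$ of $K$.

The $\sigma$-neighborhoods of $A_0$ and $A_0'$ form a $(\lambda,\sigma,\varepsilon)$-pair with $\varepsilon=\min\{1/2,1-\lambda_1/\lambda\}$. For large $n$, Proposition 6 applies with $k=k_n$ and $\delta=n^{-2}$. By the Borel–Cantelli lemma, separation in fact holds almost surely for all large $n$. ∎

## 4 The Statistical Price of Admissibility

Proposition 6 uses neighborhoods of radius about $\varepsilon\sigma$. At this scale, the curvature of a cluster boundary matters less than the depth of the valley. We now show that the resulting factor $\varepsilon^{-m}$ is unavoidable.

### 4.1 An Exchange Obstruction

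A cluster cannot exclude a point that is attached to it at least as well as one of its own members, in the following sense.

**Lemma 7.** *Let $T$ be partition consistent and permutation invariant. Let $C\in T(d)$ with $|C|\ge2$, and let $x\in C$ and $y\notin C$. There is no involution $\pi$ of $C\setminus\{x\}$ such that*
$$d(y,\pi(a))\le d(x,a)\qquad\text{for all }a\in C\setminus\{x\}.$$

*Proof.* Suppose that $\pi$ exists. For $a\in C\setminus\{x\}$, set
$$d'(x,a)=d(y,\pi(a)),\qquad d'(y,a)=d(y,a).$$
Let $d'$ equal the smallest positive value of $d$ on pairs inside $C\setminus\{x\}$, and the largest value of $d$ on all remaining pairs. Then $d'$ strengthens the partition consisting of $C$ and the singletons outside $C$. This partition is contained in $T(d)$, so $C\in T(d')$.

The permutation that swaps $x$ and $y$, acts as $\pi$ on $C\setminus\{x\}$, and fixes all other items preserves $d'$. Hence $(C\setminus\{x\})\cup\{y\}$ also belongs to $T(d')$. This set crosses $C$, a contradiction. ∎

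### 4.2 Matching Bounds

We apply Lemma 7 to a cluster that surrounds a shallow valley and has many rounded tips. The point $x$ lies at a tip, and $y$ is an extreme point among those excluded from the cluster. At scales above $\varepsilon\sigma$, the curvature of the tip gives $x$ fewer neighbors than $y$. At smaller scales, a random fluctuation does the same at some tip, unless the sample is large. Appendix B makes this precise.

**Proposition 8.** *For every $m\ge2$, there are constants $c,\varepsilon_0>0$ such that the following holds for each fixed $\varepsilon\le\varepsilon_0$. For all $\lambda,\sigma$ with $\mu$ sufficiently small, there is a density whose level set $\{f\ge\lambda\}$ has exactly two components $A,A'$, which form a $(\lambda,\sigma,\varepsilon)$-pair and have the following property. Suppose that*
$$\mu\to0,\qquad n\mu\to\infty,\qquad n\le c\,\frac{\log(1/\mu)}{\mu\,\varepsilon^{m+2}}.$$
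*Then, with probability tending to one, no partition-consistent and permutation-invariant method has a cluster other than $\mathcal X$ that contains $A\cap\mathcal X$.*

Without the axioms, a standard neighborhood-counting estimator avoids this loss. We include its analysis in Appendix B because our recovery criterion covers boundary points.

**Proposition 9.** *There is a constant $C_1$ such that, if $\varepsilon\le1/2$ and $n\mu\ge C_1\varepsilon^{-2}\log(2n)$, then one method separates each $(\lambda,\sigma,\varepsilon)$-pair of every density with probability at least $1/2$.*

*Proof of Theorem 2.* For the lower bound, apply Proposition 8 with the largest $n$ that it allows.

For the upper bound on $n_{\mathrm{adm}}$, apply Proposition 6 with $\delta=1/2$ and the smallest permitted $k$. If $\mu$ is small and $n\ge1/\mu$, then $k=O(\varepsilon^{-2}\log n)$. It therefore suffices that $n\ge Y\log n$, where $Y$ is a constant multiple of $\varepsilon^{-(m+2)}/\mu$. This holds for all $n\ge2Y\log Y$, and $\log Y\le2\log(1/\mu)$ for small $\mu$.

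The bound on $n_{\mathrm{all}}$ follows from Proposition 9 in the same way. ∎

## 5 Related Work

Several axiom systems single out single linkage, including those of Jardine and Sibson (1971), Zadeh and Ben-David (2009), and Carlsson and Mémoli (2010). Carlsson and Mémoli (2013) obtain density-sensitive schemes under a different requirement, functoriality for injective maps. We use the axioms of Kuroda et al. (2026), their globally separated clusters, and their device of strengthening a cluster together with the singletons outside it. They do not study statistical consistency. Their separation methods output subfamilies of the single-linkage hierarchy, and so inherit its inconsistency.

On the statistical side, Hartigan (1981) and Penrose (1995) analyze single linkage through percolation. Chaudhuri and Dasgupta (2010) prove that robust single linkage is consistent, and show that $\varepsilon^{-2}$ is the right dependence for unconstrained estimators. Our separation condition and the estimator in Proposition 9 are adaptations of theirs. Further guarantees appear in Chaudhuri et al. (2014), Eldridge et al. (2015), and Wang et al. (2019). Thomann et al. (2015) and Arias-Castro and Coda (2025) give axioms for the population cluster tree itself. None of these works imposes Kleinberg's axioms on the estimator.

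Clustering by stronger forms of graph connectivity goes back to Ling (1972), who uses minimum degree, and Matula (1972), who uses edge connectivity. Aamari et al. (2021) study the large-sample limit of the minimum-degree notion. Our loose bipartitions are the bounded-degree cuts of Gomes and Sau (2021), which generalize matching cuts (Chvátal, 1984). The two inequalities in Definition 4 are versions of the rules used in that literature to identify vertices that no such cut can separate. We formulate them so that they ignore edges within a part, which is what the proof of consistency needs.

## 6 Conclusion

Kleinberg's axioms and Hartigan consistency can be satisfied by one efficient hierarchical method. The axioms nevertheless have a statistical cost: in dimension $m\ge2$, the optimal dependence on the depth of a valley changes from $\varepsilon^{-2}$ to $\varepsilon^{-(m+2)}$.

Some questions remain. Our lower bound uses the requirement that a cluster contain the sample points near its boundary. We do not know the optimal exponent under the weaker criterion of Chaudhuri and Dasgupta, for which our upper bound still applies. Our bounds match when $\mu$ is small in terms of $\varepsilon$, and we have not determined the optimal rate outside this regime. Finally, we do not know whether Hartigan consistency remains achievable under stronger axioms, such as invariance under all increasing transformations of the dissimilarity.

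## Appendix A. Proofs for Section 3

### A.1 Two Standard Estimates

The unit ball contains a double cone over its equatorial section, so $\omega_{m-1}\le m\omega_m/2$. Hence
$$\text{a slab of width }w\text{ meets a ball of radius }r\text{ in volume at most }\tfrac{mw}{2r}\,\omega_mr^m.\tag{1}$$

**Lemma 10.** *If $r\le\rho$ and $x\in B(z,\rho)$, then $B(x,r)\cap B(z,\rho)$ has volume at least $\frac12\left(1-\frac{mr}{2\rho}\right)\omega_mr^m$.*

*Proof.* Write $z-x=su$, with $|u|=1$ and $0\le s\le\rho$. If $|w|\le r$ and $\langle w,u\rangle\ge r^2/(2\rho)$, then
$$|x+w-z|^2\le s^2-sr^2/\rho+r^2\le\rho^2.$$
The last inequality holds at $s=0$ and $s=\rho$, and hence in between by convexity. The intersection thus contains a half-ball minus a slab of width $r^2/(2\rho)$. Now apply (1). ∎

Intersections and differences of two balls, open or closed, form a class whose VC dimension depends only on $m$. Let $\delta\le1/2$ and $\Lambda=\log(n/\delta)$. The relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1) imply that, with probability at least $1-\delta/2$, every set $F$ in this class satisfies
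$$|N(F)-nP(F)|\le C_2\left(\sqrt{nP(F)\Lambda}+\Lambda\right).\tag{2}$$

Let $M$ be at least a sufficiently large constant times $\Lambda/\varepsilon^2$. Then the right side of (2) is at most $\frac{\varepsilon}{32}(nP(F)+M)$. Consequently, for $a\in[0,1]$,
$$nP(F)\ge aM\ \Rightarrow\ N(F)\ge\left(a-\tfrac{\varepsilon}{16}\right)M,\qquad nP(F)\le aM\ \Rightarrow\ N(F)\le\left(a+\tfrac{\varepsilon}{16}\right)M.\tag{3}$$

### A.2 Proof of Proposition 6

Define $M$, $r_0$, $\rho$, and $\gamma$ by
$$k=\left(\tfrac12-\tfrac\varepsilon4\right)M,\qquad M=n\lambda\omega_mr_0^m,\qquad \rho=\frac{8mr_0}{\varepsilon},\qquad\gamma=\frac{\varepsilon}{16m}.$$
Then $2k\le M\le4k$, and the assumption on $n$ gives $\rho\le\sigma/4$. We work on the event (2), so that (3) holds.

Let $r\ge r_0$ be the radius given by Lemma 5. Since $n\ge32m/\varepsilon$, we have $(r/r_0)^m\le1+\varepsilon/16$. In particular, $r\le2r_0\le\sigma/4$.

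We show that $A\cap\mathcal X$ and $A'\cap\mathcal X$ are cohesive in $G_r(d)$, and that a loose bipartition of $\mathcal X$ places them on opposite sides.

*1. A seed.* Write $A=\bigcup_{z\in Z}B(z,\sigma)$, fix $z_0\in Z$, and let $B_0=B(z_0,\rho)$. Take a maximal family of disjoint balls of radius $\gamma r_0/10$ inside $B_0$. It has at most $(1280m^2/\varepsilon^2)^m$ members, each with expected count at least $2k(\gamma/10)^m$. By the assumption on $k$, all of them contain a sample point with probability at least $1-\delta/4$. Assume that they do.

Every point of $B_0$ lies in a ball of radius $\gamma r_0/10$ inside $B_0$, and this ball meets a member of the family. Hence the open balls of radius $\gamma r_0/2$ around the points of $B_0\cap\mathcal X$ cover $B_0$. Since $B_0$ is connected, any two points of $B_0\cap\mathcal X$ are joined by a chain in $B_0\cap\mathcal X$ with steps shorter than $\gamma r_0$.

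Let $Q$ be a loose partition of $A\cap\mathcal X$ in $G_r(d)$, and let $u,v$ be consecutive in such a chain. The ball $B(u,(1-\gamma)r_0)$ lies in $A$, and all its sample points belong to $\Gamma_Q(u)\cap\Gamma_Q(v)$. Its expected count is at least $(1-\varepsilon/16)M$. By (3), it contains at least $(1-\varepsilon/8)M\ge2k$ sample points. So $u$ and $v$ lie in the same part. It follows that a single part $Q_0$ contains $B_0\cap\mathcal X$.

*2. Sliding the seed.* The set $Z'=\bigcup_{z\in Z}B(z,\sigma-\rho)$ is connected, and $A=\bigcup_{z\in Z'}B(z,\rho)$. Let
$$Z_0=\{z\in Z':B(z,\rho)\cap\mathcal X\subseteq Q_0\}.$$
This set contains $z_0$. It is open in $Z'$, because the sample is finite and the balls are closed.

To see that it is closed, let $z\in Z'$ be a limit of points of $Z_0$. All sample points in the interior of $B(z,\rho)$ belong to $Q_0$. Let $u$ be a sample point on its boundary. By Lemma 10 and (3), the number of interior sample points within distance $r_0$ of $u$ is at least
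$$\left(\tfrac12-\tfrac{\varepsilon}{32}-\tfrac{\varepsilon}{16}\right)M\ge k.$$
Since $Q$ is loose, $u\in Q_0$.

Thus $Z_0=Z'$, and $A\cap\mathcal X$ is cohesive. The same argument applies to $A'$, with a further failure probability of $\delta/4$.

*3. A loose cut through the valley.* Let $\Omega$ be the set of points reachable from $A$ by a path avoiding $S$. Let $O$ be the union of the balls $B(z,\sigma/4)$ with $z\in\Omega$ and $\operatorname{dist}(z,S)\ge\sigma/2$. Define $O'$ in the same way, with $z\notin\Omega$.

These balls avoid $S$, so $O\subseteq\Omega$ and $O'\cap\Omega=\emptyset$. Both $A$ and $A'$ are at distance at least $\sigma$ from $S$, so $A\subseteq O$ and $A'\subseteq O'$.

Among all bipartitions of $\mathcal X$ with $O\cap\mathcal X$ on one side and $O'\cap\mathcal X$ on the other, choose one that cuts the fewest edges of $G_r(d)$. We claim that every sample point $x$ has fewer than $k$ neighbors across this cut.

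If $\operatorname{dist}(x,S)\ge3\sigma/4$, then $B(x,r)$ lies entirely in $O$ or entirely in $O'$, so $x$ has no such neighbors. Otherwise, $f\le(1-\varepsilon)\lambda$ on $B(x,r)$, and there are two cases.

- Suppose that $x\notin O\cup O'$. Moving $x$ to the other side cannot reduce the cut, so at most half of its neighbors are across. The expected count of $B(x,r)$ is at most $(1-\varepsilon)(1+\varepsilon/16)M$. By (3), the degree of $x$ is at most $(1-7\varepsilon/8)M<2k$.
- Suppose that $x$ lies in one of the balls $B(z,\sigma/4)$ defining $O$ or $O'$. Its neighbors across the cut lie in $B(x,r)\setminus B(z,\sigma/4)$. By Lemma 10, the expected count of this set is at most
$$\tfrac12\left(1+\tfrac\varepsilon8\right)\left(1+\tfrac{\varepsilon}{16}\right)(1-\varepsilon)M\le\left(\tfrac12-\tfrac{3\varepsilon}{8}\right)M.$$
By (3), it contains at most $(\frac12-\frac{5\varepsilon}{16})M<k$ sample points.

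The bipartition is therefore loose. By Lemma 3(2), the maximal cohesive sets containing $A\cap\mathcal X$ and $A'\cap\mathcal X$ lie on opposite sides. Both belong to $T_k(d)$ by Lemma 5. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Proposition 8

By rescaling the construction, assume that $\sigma=1$. Let $\nu=n\lambda=n\mu/\omega_m$. All limits are taken as $\mu\to0$ and $\nu\to\infty$, with $m$ and $\varepsilon$ fixed. We write $e_1,e_2$ for the first two coordinate vectors and $z_1$ for the first coordinate of $z$.

*1. The density.* Let $J=\lfloor\mu^{-1/5}\rfloor$ and $L=J^3$. Let $Z$ be the union of

- the shell $\{5\le|z|\le19\}$;
- the segment from $10e_2$ to $20Je_2$;
- the segments from $20je_2$ to $20je_2-(L-1)e_1$, for $j=1,\dots,J$.

This set is connected. Set $A=\bigcup_{z\in Z}B(z,1)$ and $A'=B(0,1)$. Thus $A$ is a shell with $J$ long fingers attached, whose tips are $p_j=20je_2-Le_1$.

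Let $f=\lambda$ on $A\cup A'$, let $f=(1-\varepsilon)\lambda$ on $\{1<|z|<4\}$, and let $f=0$ elsewhere. This function has total mass $O(\mu J^4)=o(1)$. Add the missing mass uniformly on $H=B(7e_1,1)\subseteq A$.

The components of $\{f\ge\lambda\}$ are $A$ and $A'$. They form a $(\lambda,1,\varepsilon)$-pair, with $S=\{|z|=5/2\}$.

*2. The shape of a tip.* Within distance $13$ of $p_j$, the support of $f$ coincides with $p_j+F$, where $F=\bigcup_{s\ge1}B(se_1,1)$. Let $V(t)$ be the volume of $F\cap B(0,t)$.

Every $z\in F\cap B(0,13)$ lies in $B(14e_1,14)$, and so satisfies $z_1\ge|z|^2/28$. For $t\le13$, the set $F\cap B(0,t)$ therefore lies in a half-ball and omits
$$\{z:\ t/2\le|z|\le t,\ \ 0\le z_1<t^2/112\}.$$
Since $m\ge2$, the omitted volume is at least a constant times $t^{m+1}$. Hence, for a constant $c_1>0$,
$$V(t)\le(1-c_1t)\,\omega_mt^m/2\qquad\text{for }0<t\le13.\tag{4}$$

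Put $t_0=\varepsilon^2$ and $t_1=4\varepsilon/c_1$. Choose $\varepsilon_0<1/8$ small enough that $t_0<t_1\le1$. Then choose $\tau\in(0,t_0/2)$, depending only on $m$ and $\varepsilon$, such that
$$(1-3\varepsilon)(1+2\tau/t_0)^m<(1-\varepsilon)(1-4m\tau/t_0).\tag{5}$$

Call tip $j$ *sparse* if $B(p_j,t_0)$ contains exactly one sample point, this point lies in $B(p_j,\tau)$, and
$$N(B(p_j,t))\le(1-3\varepsilon)\,\nu\omega_mt^m/2\qquad\text{for all }t\in[t_0,13].\tag{6}$$

*3. Some tip is sparse.* The regions $A\cap B(p_j,13)$ are disjoint and have total probability $q=O(J\mu)=o(1)$. The total variation distance between $\operatorname{Bin}(n,q)$ and $\operatorname{Poisson}(nq)$ is at most $q$ (Barbour and Hall, 1984). We may thus replace the sample in these regions by independent Poisson processes of intensity $\nu$, changing probabilities by $o(1)$.

Fix a tip. For large $\nu$, the condition on $B(p_j,t_0)$ has probability
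$$\nu V(\tau)e^{-\nu V(t_0)}\ge\exp(-\omega_m\varepsilon^{m+2}\nu),$$
where we used $2m\ge m+2$.

Let $w=V(t_1)-V(t_0)$, so that $0<w\le\omega_m(4\varepsilon/c_1)^m$. Require also that the region $t_0<|z-p_j|\le t_1$ contain exactly $\lfloor(1-4\varepsilon)\nu w\rfloor$ points. By Stirling's formula and the inequality $s\log s-s+1\le(1-s)^2$, this independent event has probability at least $\exp(-16\varepsilon^2\nu w-o(\nu))$.

Condition on these two events. The points in that region are independent and uniform, and the process beyond radius $t_1$ is unchanged. By the Glivenko–Cantelli theorem, with conditional probability tending to one,
$$N(B(p_j,t))\le\begin{cases}(1-4\varepsilon)\nu V(t)+o(\nu),&t_0\le t\le t_1,\\ \nu V(t)+o(\nu),&t_1\le t\le13,\end{cases}$$
uniformly in $t$. By (4), both bounds are at most $(1-4\varepsilon)\nu\omega_mt^m/2+o(\nu)$. This implies (6) for large $\nu$.

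Each tip is therefore sparse with probability at least $\exp(-C_3\varepsilon^{m+2}\nu)$ for large $\nu$, where $C_3$ depends only on $m$. With $c=\omega_m/(10C_3)$, the assumption on $n$ makes this probability at least $\mu^{1/10}$. Since $J\mu^{1/10}\to\infty$, some tip is sparse with probability tending to one.

*4. The valley is well sampled.* For $|y|<4$, let $R_y=\{b:b_1\ge y_1+2\tau\}$. Since $f\ge(1-\varepsilon)\lambda$ on $B(0,16)$, the distribution $P$ is a mixture with one component uniform on this ball, of weight $(1-\varepsilon)\lambda\omega_m16^m$.

Apply the uniform law of large numbers, for intersections of a ball and a half-space, to the points drawn from this component. Together with (1), it gives, with probability tending to one,
$$N(B(y,t)\cap R_y)\ge(1-\varepsilon)(1-4m\tau/t_0)\,\nu\omega_mt^m/2-o(\nu),\tag{7}$$
uniformly over $|y|<4$ and $t\in[t_0/2,12]$. Also, $N(H)\ge n/2$ with probability tending to one.

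*5. The exchange.* Assume the events of steps 3 and 4, none of which depends on the method. Let $x$ be the sample point within $\tau$ of a sparse tip $p_j$.

Suppose that a partition-consistent, permutation-invariant method has a cluster $C\ne\mathcal X$ containing $A\cap\mathcal X$. Let $y$ be a point of $\mathcal X\setminus C$ with the largest first coordinate. Then $x\in C$ and $|y|<4$. Define
$$\mathcal A=\{a\in C\setminus\{x\}:d(x,a)<d(y,a)\},\qquad\mathcal B=R_y\cap\mathcal X,\qquad\ell=L+y_1+\tau.$$
By the choice of $y$, we have $\mathcal B\subseteq C\setminus\{x\}$.

For small $\mu$, every sample point $a$ satisfies
$$d(y,a)\le\sqrt{(L+y_1)^2+(20J+5)^2}=L+y_1+O(1/J)\le\ell.\tag{8}$$
On the other hand, every $b\in\mathcal B$ satisfies
$$d(x,b)\ge b_1-x_1\ge(y_1+2\tau)-(-L+\tau)=\ell.\tag{9}$$
In particular, $\mathcal A$ and $\mathcal B$ are disjoint. We claim that, for every $t>0$,
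$$|\{a\in\mathcal A:d(x,a)\le t\}|\le|\{b\in\mathcal B:d(y,b)\le t\}|.\tag{10}$$

- If $t+\tau\le t_0$, the left side is zero because the tip is sparse.
- If $t_0-\tau<t\le12$, the points counted on the left lie in $B(p_j,t+\tau)$. Since $t\ge t_0/2$, inequality (10) follows from (5), (6), and (7) for large $\nu$.
- If $t>12$, the right side counts all sample points of $H$, and so is at least $n/2$. The left side counts none of them.

Sort $\mathcal A$ by distance to $x$ and $\mathcal B$ by distance to $y$. Pair each point $a\in\mathcal A$ with the point $b\in\mathcal B$ of the same rank, which exists by (10). Then $d(y,b)\le d(x,a)$ by (10), and $d(y,a)\le d(x,b)$ by (8) and (9).

Let $\pi$ swap the two points of each pair and fix the other points of $C\setminus\{x\}$. Each fixed point $a$ lies outside $\mathcal A$, so it satisfies $d(y,a)\le d(x,a)$. The involution $\pi$ contradicts Lemma 7. ∎

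### B.2 Proof of Proposition 9

Let $M=4^{-m}n\mu$. Keep each sample point $x$ with $N(B(x,\sigma/4))\ge(1-\varepsilon/2)M$. Link kept points at distance at most $\sigma$, and assign every sample point to the component of its nearest kept point. Output these groups, the root, and the singletons. If no point is kept, output only the root and the singletons.

Work on the event (2) with $\delta=1/2$. By (3), no point at distance less than $3\sigma/4$ from $S$ is kept, whereas every sample point $x$ with $B(x,\sigma/4)\subseteq A$ is kept. By (2), if $C_1$ is large enough, every ball of radius $\sigma/16$ inside $A$ contains a sample point.

Let $a\in B(z,\sigma)\subseteq A$. Moving $a$ toward $z$ by at most $5\sigma/16$ brings it into $B(z,11\sigma/16)$. A sample point within $\sigma/16$ of the new position is kept. Thus every point of $A$ is within $3\sigma/8$ of a kept point.

Since $A$ is connected, all kept points at distance less than $\sigma/2$ from $A$ lie in one component. Hence $A\cap\mathcal X$ lies in one group, and so does $A'\cap\mathcal X$. If these groups were equal, there would be a polygonal path from $A$ to $A'$ that stays within $\sigma/2$ of the kept points. Such a path avoids $S$, a contradiction. ∎
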